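# When Are Larger Observed Tasks Necessary in Few-Shot Meta-Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian bounds for few-shot meta-learning improve when the observed tasks have more examples ($\tilde m$) than the target task ($m$). However, $m+1$ examples per task already give an unbiased estimate of the transfer error, which suggests that further examples can always be replaced by further tasks. We study whether this is so when learning the prior of a Gibbs base learner with inverse temperature $\alpha$. For classification it is: we characterize the learnable families of priors and show that each is learnable from tasks of size $m+1$. For regression it fails at every size: some family is learnable from tasks of size $\tilde m+1$, but not from any number of tasks of size $\tilde m$. The largest error that more tasks cannot remove, but larger tasks can, is $\Theta(\min\{1,\min(\alpha,m)^2/\tilde m\})$. Moreover, every non-increasing error curve below a constant multiple of this rate occurs.

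## 1 Introduction

A meta-learner uses a collection of observed tasks to prepare a base learner for a new task with little data [6]. In the PAC-Bayesian formulation, what it passes to the base learner is a prior [14, 4, 16]. Ding et al. [9] pointed out that observed tasks usually hold many more examples than the target task. They proposed to train the base learner on a subsample of the target size $m$ and to use the extra examples for evaluation. Their bound has a within-task term of order $1/\tilde m$, and with a Gibbs base learner it yields the PACMAML algorithm.

Such an upper bound does not tell us whether the extra examples are needed, and neither do later fast-rate bounds [15, 18]. There is a good reason to think that they are not. Training on $m$ examples and testing on one more estimates the transfer error without bias. Any finite family of priors can therefore be learned from tasks of size $m+1$. In this paper we ask: *can larger observed tasks make a family of priors learnable when no number of smaller tasks can?*

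The closest earlier results concern a different benchmark, the error of the best hypothesis in a class for each task. Aliakbarpour et al. [1] give conditions under which a bounded task size suffices for this benchmark. Alon et al. [3] study empirical risk minimization over finitely many classes in the realizable case. They show that its limiting error either vanishes at a finite task size or is at least $1/(\tilde m+1)$ infinitely often. Small tasks fail in these models because they do not determine the benchmark, an obstruction that is absent for the $m$-shot transfer error. Bairaktari et al. [5] obtain a conditional, computational separation for multitask learning, and Hanneke and Xu [10] study limits on adaptive rates. To our knowledge, neither a characterization of learnability nor a separation between task sizes above $m$ was known for the $m$-shot transfer error.

In Section 3 we show that the answer depends on the loss. Theorem 2 limits what larger tasks can achieve for any bounded loss. Theorem 3 shows that for the 0-1 loss, learnability at any task size is equivalent to uniform convergence of the subsampling strategy at size $m+1$. Theorem 4 shows that for the squared loss, the task sizes form a strict infinite hierarchy and Theorem 2 is tight.

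In Section 4 we construct the priors behind the hierarchy, together with a meta-learner that exploits the extra examples. All proofs are in the Appendix.

## 2 Preliminaries

We follow the notation of [9], with fixed sample sizes. To avoid measurability questions, the data domain $Z=X\times Y$ and all families of priors are countable.

**Gibbs Base Learners.** A task is a distribution $D$ on $Z$, and an environment $T$ is a distribution over tasks. For a loss $l(h,z)$, let $L(h,D)$ be the expected loss and $\hat L(h,S)$ the average loss on a sample $S$. Both extend to distributions over $h$ by averaging. Fix $m\ge1$ and $0<\alpha<\infty$, and put $\eta=\alpha/m$. Given a prior $P$ and $m$ examples $S$, the base learner returns
$$Q^\alpha(S,P)(dh)\propto e^{-\alpha\hat L(h,S)}P(dh).$$
The *episode loss* $f_P(z_1,\dots,z_{m+1})$ is its expected loss on $z_{m+1}$ after training on $z_1,\dots,z_m$. The transfer error is
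$$R(P,D)=\int f_P\,dD^{m+1},\qquad R(P,T)=\mathbb E_{D\sim T}R(P,D).$$
For a hyper-posterior $\mathcal Q$, we write $R(\mathcal Q,T)=\mathbb E_{P\sim\mathcal Q}R(P,T)$.

**Learning a Family of Priors.** Let $\mathcal F$ be a family of priors, such as the support of a hyper-prior. A meta-learner receives $S_i\sim D_i^{\tilde m}$ for independent tasks $D_1,\dots,D_n\sim T$, and returns a hyper-posterior $\mathcal Q$ on $\mathcal F$. For $\tilde m=\infty$, it receives the $D_i$ themselves. Define
$$\mathcal E(n,\tilde m)=\inf_{\text{meta-learners}}\ \sup_T\Big[\mathbb E\,R(\mathcal Q,T)-\inf_{P\in\mathcal F}R(P,T)\Big],\qquad e(\tilde m)=\lim_{n\to\infty}\mathcal E(n,\tilde m).$$
The quantity $\mathcal E$ is non-increasing in both arguments. We call $e(\tilde m)$ the *error floor*, and say that $\mathcal F$ is *learnable at size $\tilde m$* if $e(\tilde m)=0$.

**The Subsampling Strategy.** For $m<\tilde m<\infty$, let $S_i'$ be the first $m$ examples of $S_i$. We use the variant of the strategy of [9] in which training and evaluation examples are disjoint:
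$$\hat R(P)=\frac1n\sum_{i=1}^n\hat L\big(Q^\alpha(S_i',P),\,S_i\setminus S_i'\big).$$
It *converges uniformly* if $\sup_T\mathbb E\sup_{P\in\mathcal F}|\hat R(P)-R(P,T)|\to0$ as $n\to\infty$.

**Fat-Shattering.** A function class $\tau$-shatters points $v_1,\dots,v_N$ if there are levels $c_i$ such that, for each $s\in\{\pm1\}^N$, some $f$ in the class has $s_i(f(v_i)-c_i)\ge\tau$ for all $i$. The supremum of such $N$ is the fat-shattering dimension at scale $\tau$.

**Theorem 1 ([2]).** *Suppose that a class of $[0,1]$-valued functions has finite fat-shattering dimension at every scale. Then, for each $\zeta>0$, its restriction to any $N$ points has a sup-norm $\zeta$-cover of size $e^{O(\log^2N)}$, uniformly over the points.*

## 3 Trading Examples for Tasks in Few-Shot Meta-Learning

### 3.1 Bounding the Value of Larger Tasks

A meta-learner can treat the empirical distribution of each observed task as if it were the task itself. This gives the following bound (proof in Appendix A.1).

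**Theorem 2.** *If the loss takes values in $[0,B]$, then for every family $\mathcal F$ and all $n,\tilde m$,*
$$\mathcal E(n,\tilde m)\le\mathcal E(n,\infty)+\frac{B}{\tilde m}\min\big\{2m(m+1),\ \alpha B(\alpha B+2)\big\}.$$

The first term in the minimum is the familiar cost of sampling with replacement [8]. The second uses the smoothness of the Gibbs learner. Both come from a bias that $\hat R$ does not have, so one may hope to remove them.

### 3.2 Characterizing Learnability in Classification

For classification, no learnable family has a positive floor above size $m$. For a tuple $\mathbf x=(x_1,\dots,x_j)$, let $P_{\mathbf x}$ be the law of $(h(x_1),\dots,h(x_j))$ under $h\sim P$ (proof in Appendix A.2).

**Theorem 3.** *Let $Y$ be finite, let hypotheses map $X$ to $Y$, and let $l$ be the 0-1 loss. For every family $\mathcal F$, the following are equivalent.*

*(a) $\mathcal F$ is learnable at size $\infty$.*

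*(b) $\mathcal F$ is learnable at size $m+1$.*

*(c) $\hat R$ converges uniformly for every finite $\tilde m\ge m+1$.*

*(d) The class $\{(\mathbf x,\mathbf y)\mapsto P_{\mathbf x}(\mathbf y):P\in\mathcal F\}$ on $X^{m+1}\times Y^{m+1}$ has finite fat-shattering dimension at every scale.*

*The size $m+1$ in (b) cannot be lowered, even for families of two priors.*

The subsampling strategy therefore learns every learnable family. Since (d) does not involve $\alpha$, learnability is also independent of the temperature.

The main step is (a)⇒(d). The usual no-free-lunch argument assigns random labels, so that all competitors have the same average error. This fails here, because an episode can repeat an input, and priors differ in how much they gain from a repetition. Instead, we show that the Gibbs accuracy is concave in the highest-order marginal of the prior once the lower-order marginals are fixed. This lets us build environments that single out a prescribed marginal, one order at a time.

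### 3.3 Separating All Task Sizes in Regression

We now keep the labels binary and change the loss (proof in Appendix A.3).

**Theorem 4.** *Let $Y=\{\pm1\}$, let hypotheses map $X$ to $[-4,4]$, and let $l(h,(x,y))=(h(x)-y)^2$. Assume $m\ge2$ and $\alpha\ge16$, and put $g=\min\{\alpha/16,\,m/2\}$. Let $(\epsilon_M)_{M\ge m+1}$ be any non-increasing sequence with*
$$0\le\epsilon_M\le\tfrac1{200}\min\{1,\ g^2/M\}.\tag{1}$$
*Then there are a countable $X$ and a family of finitely supported priors such that*
$$e(\tilde m)=\epsilon_{\tilde m}\quad\text{for all finite }\tilde m\ge m+1,\qquad e(\infty)=0.$$
*The lower bound holds for every rule that predicts from the observed tasks, the $m$ target examples and the test input, whether or not it is a Gibbs learner.*

Taking a step sequence or a positive sequence in Theorem 4, and comparing with Theorem 2 for $B=25$, gives the following.

**Corollary 5.** *In the setting of Theorem 4:*

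1. *For every $M\ge m+1$, some family is learnable at size $M+1$ but not at size $M$.*
2. *Some family is learnable at size $\infty$ but at no finite size.*
3. *For $\tilde m\ge m+1$, the supremum of $e(\tilde m)-e(\infty)$ over all families is $\Theta(\min\{1,\min(\alpha,m)^2/\tilde m\})$, with absolute constants.*

A term of order $1/\tilde m$ is thus unavoidable in general, although the objective can be estimated without bias. When $\alpha\ge m$, a constant floor can persist until $\tilde m$ is of order $m^2$. There is also no dichotomy of the kind found in [3], since a positive floor can decay arbitrarily fast.

Uniform generalization bounds for $\hat R$ cannot detect any of these separations (proof in Appendix A.4).

**Proposition 6.** *For any bounded loss, if $\hat R$ converges uniformly for some $\tilde m$, then $\mathcal F$ is learnable at size $m+1$.*

## 4 A Meta-Learning Algorithm That Uses the Extra Examples

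We now construct the family of Theorem 4. Each prior is indexed by a key that can be read from $M+1$ examples of one task, but not from $M$ examples of each of many tasks. Examples that identify a hypothesis appear in [7], and secret sharing has been used for learning separations in [5, 12].

The difficulty here is that learnability must hold for *all* environments, including those whose tasks have too few distinct inputs to reveal the key. We design each prior so that the Gibbs learner gains nothing on such tasks.

**Keys and Inputs.** We use the sharing scheme of Ito, Saito and Nishizeki [11]. Fix $N>M\ge m+1$, and regard $[N]^2$ as an array of positions. Let $\mathcal U$ consist of the sets $U\subset[N]^2$ with exactly $M$ positions in each row. A *key of level $M$* is a collection $\theta=(r_U)_{U\in\mathcal U}$ of vectors $r_U\in\{\pm1\}^{[N]^2}$. It assigns to position $v$ the input and sign
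$$x_\theta(v)=\big(M,N,v,(r_U)_{U\not\ni v}\big),\qquad \sigma_\theta(v)=\prod_{U\in\mathcal U}r_U(v).$$
The $N$ inputs in one row form a *group* of $\theta$. Any $M+1$ distinct inputs from one group determine $\theta$, because every $U$ misses one of their positions. Let $X$ contain all inputs of all keys, for all $M$ and $N$.

**Priors.** Put $\omega=\min\{1/8,1/\eta\}$ and $s=\eta\omega/2$. Then $s\le1/2$ and $sm=g\ge1$. Under $P_\theta$, the hypothesis is zero outside the groups of $\theta$. Independently on each group, it follows one of two modes, where $\sigma_x$ is the sign assigned to $x$.

- With probability $1-\pi$ it is *faithful*: $h(x)=\sigma_x$.
- With probability $\pi$ it is a *decoy*: $h(x)=-\sigma_x(\sqrt{16+\omega\xi_x}-1)$, for independent fair bits $\xi_x\in\{0,1\}$.

We choose $\pi$ so that
$$O_0:=\frac{\pi}{1-\pi}\,e^{-\alpha(16+\omega/2)}\cosh^m s\quad\text{satisfies}\quad w_0:=\frac{O_0}{1+O_0}=\frac{1-\epsilon_M}{16+\omega/2}.\tag{2}$$
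The family $\mathcal F$ consists of all the $P_\theta$ and the point mass $P_0$ on $h\equiv0$. The prior $P_0$ has error exactly 1 on every task.

On an episode with distinct inputs from one group, labelled by their signs, (2) gives $P_\theta$ the error $1-\epsilon_M$. Repeated training inputs raise the marginal likelihood of the decoy. On tasks with small support, this cancels the advantage over $P_0$.

**Algorithm.** Given $2n$ observed tasks of size $\tilde m$:

1. Start a candidate list with $P_0$.
2. For each of the first $n$ tasks, read $M$ from its first input. If $M<\tilde m$ and its first $M+1$ inputs are distinct members of one group of some key $\theta$, add $P_\theta$ to the list.
3. Take one episode from each remaining task, and return the candidate with the smallest average episode loss.

## 5 Discussion

We studied whether the extra examples in observed tasks can be replaced by more tasks. For Gibbs learners with the 0-1 loss, they can whenever the family is learnable at all. For the squared loss, a single extra example can decide learnability, and we determined the largest resulting gap up to constants. Learnability without uniform convergence is known in other settings [17]. Here it produces a separation at every task size.

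Several limitations remain. The floors are distribution-free quantities, and the hard environment changes with $n$. The regression priors are built for the purpose, they predict outside the label range, and our bound on the number of tasks is exponential in $\tilde m$. Theorem 3 is qualitative, so larger tasks may still reduce the number of tasks needed in classification. We also leave open which side of the divide the softmax loss falls on.

## References

[1] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, J. Ullman. Metalearning with very few samples per task. COLT, 2024.

[2] N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. J. ACM, 1997.

[3] Y. Alon, S. Hanneke, S. Moran, U. Shalit. On the ERM principle in meta-learning. arXiv:2411.17898.

[4] R. Amit, R. Meir. Meta-learning by adjusting priors based on extended PAC-Bayes theory. ICML, 2018.

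[5] K. Bairaktari, G. Blanc, L.-Y. Tan, J. Ullman, L. Zakynthinou. Multitask learning via shared features: algorithms and hardness. arXiv:2209.03112.

[6] J. Baxter. A model of inductive bias learning. JAIR, 2000.

[7] A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. COLT, 2014.

[8] P. Diaconis, D. Freedman. Finite exchangeable sequences. Ann. Probab., 1980.

[9] N. Ding, X. Chen, T. Levinboim, S. Goodman, R. Soricut. Bridging the gap between practice and PAC-Bayes theory in few-shot meta-learning. NeurIPS, 2021.

[10] S. Hanneke, M. Xu. When more data doesn't help: limits of adaptation in multitask learning. arXiv:2601.20774.

[11] M. Ito, A. Saito, T. Nishizeki. Secret sharing scheme realizing general access structure. Electronics and Communications in Japan, 1989.

[12] S. Jafar, J. Asilis, S. Dughmi. Local regularizers are not transductive learners. arXiv:2502.07187.

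[13] S. Janson. Tensor norms on ordered normed spaces, polarization constants, and exchangeable distributions. arXiv:1811.02450.

[14] A. Pentina, C. Lampert. A PAC-Bayesian bound for lifelong learning. ICML, 2014.

[15] C. Riou, P. Alquier, B.-E. Chérief-Abdellatif. Bayes meets Bernstein at the meta level. arXiv:2302.11709.

[16] J. Rothfuss, V. Fortuin, M. Josifoski, A. Krause. PACOH: Bayes-optimal meta-learning with PAC-guarantees. ICML, 2021.

[17] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. JMLR, 2010.

[18] H. Zakerinia, C. Lampert. Fast rate bounds for multi-task and meta-learning with different sample sizes. arXiv:2505.15496.

## A Proofs

### A.1 Proof of Theorem 2

Put $\Gamma=B\min\{2m(m+1),\alpha B(\alpha B+2)\}$ and fix $P$. A mixed second difference of $f_P$ in two of its arguments is at most $2B$ in absolute value.

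For a finer bound, note that replacing a training example multiplies the Gibbs weight by $e^{-\eta u(h)}$, where $|u|\le B$. Interpolate by $e^{-\eta tu(h)}$ for $t\in[0,1]$ and differentiate.

- For one training argument and the test argument, the mixed difference is $\eta$ times an average covariance of two functions bounded by $B$. It is at most $\eta B^2$.
- For two training arguments, it is $\eta^2$ times an average mixed third central moment of $u_1$, $u_2$ and the test loss. By Cauchy–Schwarz, it is at most $\eta^2B^3$.

Sum over ordered pairs of arguments. At any probability measure, the second derivative of $D\mapsto R(P,D)$ along a difference of two probability measures is then at most $\Gamma$ in absolute value.

Let $z_1,\dots,z_{\tilde m}\sim D$ and $D^{(j)}=\big(\sum_{i\le j}\delta_{z_i}+(\tilde m-j)D\big)/\tilde m$. The increment $D^{(j)}-D^{(j-1)}=(\delta_{z_j}-D)/\tilde m$ has conditional mean zero. By Taylor's theorem, each step changes the expected error by at most $\Gamma/(2\tilde m^2)$.

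Let $\hat T$ be the law of the empirical distribution $D^{(\tilde m)}$ when $D\sim T$. We have shown that $|R(P,\hat T)-R(P,T)|\le\Gamma/(2\tilde m)$ for all $P$. The empirical distributions of the observed tasks are i.i.d. from $\hat T$. Give them to a meta-learner for size $\infty$. Its excess error under $T$ exceeds that under $\hat T$ by at most $\Gamma/\tilde m$. ∎

### A.2 Proof of Theorem 3

Approximate minimization of $\hat R$ gives (c)⇒(b), and monotonicity gives (b)⇒(a).

For (d)⇒(c), consider an episode with inputs $\mathbf x$. Its loss is a ratio of linear functions of $P_{\mathbf x}$ with denominator at least $e^{-\alpha}$, and is $2e^\alpha$-Lipschitz in the $\ell_1$ norm. Apply Theorem 1 to the $n|Y|^{m+1}$ points that arise from $n$ episodes. The episode losses then have $\zeta$-covers of size $e^{o(n)}$. Symmetrization and the maximal inequality for finite classes bound the expected uniform deviation by $2\zeta+o(1)$, uniformly in $T$. This proves (c) for $\tilde m=m+1$. For larger $\tilde m$, $\hat R$ is an average of estimators of this form.

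The implication (a)⇒(d) uses three lemmas. The first adapts the pairing argument of [2].

**Lemma 7.** *If (d) fails, there are $j\le m+1$ and distinct distributions $p^+,p^-$ on $Y^j$ with the following properties.*

1. *Their marginals agree on every proper subset of $[j]$.*
2. *For all $\zeta>0$ and $d$, there are $\mathbf x^1,\dots,\mathbf x^d\in X^j$ such that, for each $s\in\{\pm\}^d$, some $P\in\mathcal F$ has $\|P_{\mathbf x^i}-p^{s_i}\|_\infty\le\zeta$ for all $i$.*

*Proof.* There is $\tau>0$ such that, for every $N$, we can find $N$ tuples in $X^{m+1}$ and $2^N$ priors, any two of which have marginals at sup-distance at least $\tau$ on one of the tuples.

Partition the simplex on $Y^{m+1}$ into a finite set $\Lambda$ of cells of diameter at most $\zeta<\tau$. Call two cells *far* if they contain points at distance at least $\tau$. The priors give $2^N$ words in $\Lambda^N$, any two of which are far at some coordinate.

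A *configuration* is a set $J\subseteq[N]$ with a far pair $(a_i,b_i)$ for each $i\in J$. A set of words *realizes* it if its projection on $J$ contains $\prod_{i\in J}\{a_i,b_i\}$. Put $K=2N|\Lambda|^2$. We claim that any $K^r$ of our words realize at least $2^r$ configurations.

For $r=0$, use the empty configuration. For $r\ge1$, split the words into pairs. At least $K^{r-1}$ pairs show the same far pair $(a,b)$ at the same coordinate $i$. These give two sets of words, each constant at $i$. By induction, each set realizes at least $2^{r-1}$ configurations, none involving $i$. If both realize a configuration, their union also realizes its extension by $(a,b)$ at $i$. The counts therefore add, which proves the claim.

At most $K^d$ configurations have $|J|\le d$. Taking $r=\lfloor N/\log_2K\rfloor$ shows that the largest realized configuration grows without bound as $N\to\infty$. By the pigeonhole principle, a single far pair of cells serves for arbitrarily many coordinates.

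Let $\zeta\to0$ and pass to a convergent subsequence. This gives distributions at distance at least $\tau$ with property 2. Projecting onto a minimal set of coordinates on which they differ gives property 1. ∎

A *template* is a distribution on $[j]\times Y$. For a distribution $p$ on $Y^j$, let $\operatorname{Acc}(p,D)$ be one minus the transfer error of the prior $p$ on the template $D$. It is continuous in $p$, and we extend it linearly to finite measures over templates. If a template is placed on a tuple $\mathbf x$ through $(i,y)\mapsto(x_i,y)$, then $P$ has accuracy $\operatorname{Acc}(P_{\mathbf x},D)$ on the resulting task. This holds even if $\mathbf x$ has repeated entries.

Let $F_r$ be the compact set of those $p$ whose marginals on all sets of at most $r$ coordinates agree with those of $p^+$. Thus $F_0$ is the whole simplex and $p^-\in F_{j-1}$. For nonempty $J\subseteq[j]$ and $y\in Y^J$, let $D_{J,y}$ be uniform on $\{(i,y_i):i\in J\}$. Write $p_J$ for the marginal of $p$ on $J$.

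**Lemma 8.** *Let $|J|=r$. For $p\in F_{r-1}$, we have $\operatorname{Acc}(p,D_{J,y})=\phi_{J,y}(p_J(y))$, where $\phi_{J,y}$ is smooth and concave on $[0,1]$ and has positive derivative. It is strictly concave if $r\le m$.*

*Proof.* Fix an episode with training counts $n_i$ and test index $k$. Put $a_i=e^{\eta n_i}-1$ and $c_i=\mathbf 1[h(i)=y_i]$. The Gibbs weight is proportional to $\prod_{i\in J}(1+a_ic_i)$. With $u=p_J(y)$ and $b=\prod_{i\ne k}a_i$, expanding the products gives
$$\mathbb E_p\Big[c_k\prod_{i\ne k}(1+a_ic_i)\Big]=A_1+bu,\qquad \mathbb E_p\prod_{i\ne k}(1+a_ic_i)=A_0.$$
Here $A_1\ge0$ and $A_0\ge1$ depend only on marginals on proper subsets of $J$, so they are constant on $F_{r-1}$. The accuracy on the episode is
$$\frac{(1+a_k)(A_1+bu)}{A_0+a_k(A_1+bu)}.$$
This is concave and non-decreasing in $u$. Its derivative is positive if $b>0$, which has positive probability because $r-1\le m$. It is strictly concave if also $a_k>0$, and both conditions hold with positive probability when $r\le m$. Now average over episodes. ∎

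**Lemma 9.** *There are finitely supported distributions $T^+,T^-$ over templates with*
$$\operatorname{Acc}(p^+,T^+)+\operatorname{Acc}(p^-,T^-)>\max_p\big[\operatorname{Acc}(p,T^+)+\operatorname{Acc}(p,T^-)\big].\tag{3}$$

*Proof.* For $1\le r\le j$, define
$$\psi_r(p)=\sum_{|J|=r}\ \sum_{y\in Y^J}\frac{\operatorname{Acc}(p,D_{J,y})}{\phi_{J,y}'(p^+_J(y))}.$$
For $p\in F_{r-1}$, concavity gives
$$\psi_r(p)-\psi_r(p^+)\le\sum_J\sum_y\big(p_J(y)-p_J^+(y)\big)=0.\tag{4}$$
If $r<j$, then $r\le m$, so (4) is strict on $F_{r-1}\setminus F_r$. In that case we also have $\psi_r(p^-)=\psi_r(p^+)$.

Split $\psi_j=\psi^++\psi^-$, where $\psi^-$ collects the terms with $p^-(y)>p^+(y)$. By Lemma 8, $\kappa:=\psi^-(p^-)-\psi^-(p^+)>0$.

We construct functions $\chi_r$, for $r=j-1,\dots,0$, such that
$$\chi_r(p)<\chi_r(p^+)+\kappa\quad\text{for all }p\in F_r.\tag{5}$$
By (4), we can start with $\chi_{j-1}=\psi_j$. Given $\chi_r$ with $r\ge1$, the set $\{p\in F_{r-1}:\chi_r(p)\ge\chi_r(p^+)+\kappa\}$ is compact and disjoint from $F_r$. On this set, $\psi_r-\psi_r(p^+)$ is bounded above by a negative constant. On the rest of $F_{r-1}$, it is at most zero. Hence $\chi_{r-1}=\chi_r+K_r\psi_r$ satisfies (5) for a sufficiently large $K_r>0$.

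Let $\mu^\pm$ be the finite positive measures over templates given by
$$\operatorname{Acc}(\cdot,\mu^\pm)=\psi^\pm+\frac12\sum_{r<j}K_r\psi_r.$$
For these measures, the left side of (3) equals $\chi_0(p^+)+\kappa$ and the right side equals $\max\chi_0$. So (3) holds by (5).

To equalize the masses, add weight on a template with a fixed input and a uniformly random label. Every $p$ has accuracy $1/|Y|$ there, so both sides change by the same amount. Finally, normalize. ∎

*Proof of (a)⇒(d).* Suppose (d) fails. Write the right side of (3) as $2a$ and the left side as $2a+2\kappa_0$, where $\kappa_0>0$. Take the tuples of Lemma 7 and draw $s\in\{\pm\}^d$ uniformly. The environment $T_s$ picks $i\in[d]$ uniformly, draws a template from $T^{s_i}$, and places it on $\mathbf x^i$.

The prior that Lemma 7 provides for $s$ has accuracy at least $a+\kappa_0-o(1)$ on average over $s$, as $\zeta\to0$. A meta-learner's output is independent of $s_i$ for every index $i$ that produced no observed task. Its expected accuracy on such an index is therefore at most $a$. This gives $\mathcal E(n,\infty)\ge\kappa_0-o(1)-n/d$. Letting $d\to\infty$ and $\zeta\to0$ shows that $e(\infty)\ge\kappa_0$.

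*Size $m$ does not suffice.* On $m+1$ inputs, let $P^\pm$ be uniform over the $\pm1$ labelings whose product is $\pm1$. Consider the two environments that draw $y$ from $P^+$ or from $P^-$ and return $D_{[m+1],y}$. They induce the same law on $m$ examples. By Lemma 8, each prior is strictly better than the other in its own environment. Hence $e(m)>0$ for the family $\{P^+,P^-\}$. ∎

### A.3 Proof of Theorem 4

**Lemma 10.** *Let $\theta$ have level $M$, and let $G$ be one of its groups. Let $D$ be any task whose input lies in $G$ with probability $D(G)>0$. Write $D_G$ for the conditional law of the input, and put $\nu=\sum_xD_G(x)^2$. Let $R_G$ be the error of $P_\theta$ conditional on the test input lying in $G$. Then*
$$R_G\ge(1-\epsilon_M)\big(1+\tfrac1{75}\min\{1,g^2\nu\}\big).\tag{6}$$
*Moreover, $R_G\ge1$ unless*
$$D(G)>\frac1{2m}\quad\text{and}\quad\nu<\frac1{2M}.\tag{7}$$

*Proof.* Call an example $(x,y)$ *clean* if $x\in G$ and $y=\sigma_x$. On a clean example, the faithful mode has loss 0 and the decoy has loss $16+\omega\xi_x$. With the opposite label, the faithful mode has loss 4 and the decoy has loss in $[4,9]$.

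*Reduction to clean samples.* The posterior factorizes over groups. Let $\rho(\xi)$ be the posterior weight of the decoy $\xi$ on $G$, divided by that of the faithful mode. Each training example multiplies $\rho(\xi)$ by a factor. This factor is at most $e^{-16\eta}$ for a clean example, at least $e^{-5\eta}$ for an oppositely labelled example, and 1 for an input outside $G$.

Correct all training labels in $G$, and replace each example outside $G$ by a fresh clean example with input from $D_G$. This increases no $\rho(\xi)$. The new training inputs and the test input $x$ are i.i.d. from $D_G$. Let $E^\circ$ be the error on $(x,\sigma_x)$ after training on the new sample.

On a clean test example, the error is
$$\frac{\sum_\xi\rho(\xi)(16+\omega\xi_x)}{1+\sum_\xi\rho(\xi)}.$$
For $c\le4$, this is at least $c$ exactly when $\sum_\xi\rho(\xi)(16+\omega\xi_x-c)\ge c$, a condition preserved by increasing $\rho$. With the opposite test label, the error is at least 4. In both cases, the original error is at least $\min\{4,E^\circ\}$.

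*The clean error.* Let $n_{x'}$ be the multiplicities in the new sample. Put $C=\sum_{x'}\binom{n_{x'}}2$ and $t=\tanh s$. Averaging over the bits gives
$$E^\circ=\frac{O}{1+O}\Big(16+\frac\omega2-\frac\omega2\tanh(sn_x)\Big),\qquad O=O_0\prod_{x'}\frac{\cosh(sn_{x'})}{\cosh^{n_{x'}}s}.\tag{8}$$
Since
$$\frac{\cosh(sk)}{\cosh^ks}=\frac{(1+t)^k+(1-t)^k}2\ge1+\binom k2t^2,$$
we have $O\ge O_0(1+u)$, where $u=t^2C$. Put $u'=\min\{1,u\}$. As $w_0\le1/16$,
$$\frac O{1+O}\ge w_0\frac{1+u'}{1+w_0u'}\ge w_0\big(1+\tfrac34u'\big).$$
Using (2) and $\omega\le1/8$, we obtain
$$E^\circ\ge(1-\epsilon_M)\big(1+\tfrac34u'-\tfrac1{128}\min\{1,sn_x\}\big).\tag{9}$$
The right side is below 4, so it also bounds the original error from below.

*Taking expectations.* We have $\mathbb EC=\binom m2\nu$. Separating identical, overlapping and disjoint pairs gives
$$\mathbb EC^2\le\mathbb EC+m(m-1)(m-2)\nu^{3/2}+(\mathbb EC)^2\le3\big(\mathbb EC+(\mathbb EC)^2\big),$$
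because the middle term is at most $(2\mathbb EC)^{3/2}$. Put $\mu=\mathbb Eu$, so that $\mathbb Eu^2\le3(\mu+\mu^2)$. By Cauchy–Schwarz,
$$\mathbb Eu'\ge\mathbb E\frac u{1+u}\ge\frac{\mu^2}{\mu+\mathbb Eu^2}\ge\frac{\mu}{4+3\mu}\ge\frac17\min\{1,\mu\}.$$
From $t\ge0.9s$ and $\binom m2\ge m^2/4$, we get $\mu\ge g^2\nu/5$. Also $\mathbb E[sn_x]=g\nu\le g^2\nu$, so $\mathbb E\min\{1,sn_x\}\le\min\{1,g^2\nu\}$. Substituting in (9) and using $\frac3{140}-\frac1{128}\ge\frac1{75}$ proves (6).

*When (7) fails.* Suppose $\nu\ge1/(2M)$, and put $q=\min\{1,g^2/M\}$. Then (1) and (6) give $R_G\ge(1-q/200)(1+q/150)\ge1$.

Suppose instead that $D(G)\le1/(2m)$. With probability at least $1/2$, no training input lies in $G$, and the decoy keeps its prior probability $\pi$. By (2) and $\cosh^ms\le e^{\alpha\omega/2}$,
$$\frac\pi{1-\pi}\ge O_0e^{16\alpha}\ge\frac{e^{16\alpha}}{17}\ge1.$$
On this event, the error is at least 4 for either test label. Hence $R_G\ge2$. ∎

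*Upper bound.* Call a task *revealing for $\theta$* if some group of $\theta$ satisfies (7). Outside its groups, $P_\theta$ has error exactly 1. Lemma 10 therefore gives $R(P_\theta,D)\ge1-\epsilon_M$ for all tasks, and $R(P_\theta,D)\ge1$ for tasks that are not revealing.

Under (7), any $M$ inputs have $D_G$-mass at most $\sqrt{M\nu}<3/4$. So if $M<\tilde m$, a revealing task adds $P_\theta$ to the list in Section 4 with probability at least
$$(2m)^{-(M+1)}4^{-M}\ge\beta:=(8m)^{-\tilde m}.$$

Fix $T$ and a competitor $P\in\mathcal F$. If $R(P,T)\ge1-\epsilon_{\tilde m}$, then the candidate $P_0$ has error at most $R(P,T)+\epsilon_{\tilde m}$.

Otherwise, since the sequence is non-increasing, $P=P_\theta$ for a key of level $M<\tilde m$. Put $a=1-R(P,T)>0$. Revealing tasks have $T$-probability at least $a$, so $P$ is missing from the list with probability at most $e^{-a\beta n}$. Falling back on $P_0$ then costs at most $ae^{-a\beta n}\le1/(\beta n)$ in expectation.

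The list has at most $n+1$ members and is independent of the last $n$ tasks. Hoeffding's maximal inequality for losses in $[0,25]$ gives
$$\mathcal E(2n,\tilde m)\le\epsilon_{\tilde m}+\frac{(8m)^{\tilde m}}n+50\sqrt{\frac{\log(2n+2)}{2n}}.$$
Thus $e(\tilde m)\le\epsilon_{\tilde m}$. By monotonicity and (1), $e(\infty)=0$.

*Lower bound.* Fix $n$, take $M=\tilde m$, and let $N$ be large. Draw a key $\theta$ uniformly. The environment $T_\theta$ picks a uniform row and returns the uniform distribution on the examples $(x_\theta(v),\sigma_\theta(v))$ of that row. By (2) and (8), an episode with distinct inputs has error exactly $1-\epsilon_M$. Hence $R(P_\theta,T_\theta)\le1-\epsilon_M+o(1)$ as $N\to\infty$.

Condition on all sampled positions, which are independent of $\theta$. With probability $1-o(1)$, the $n$ observed tasks and the target task use different rows, and the test position $v$ is not a training position. Each row then contains at most $M$ sampled positions, since $m+1\le M$. So some $U\in\mathcal U$ contains all of them, including $v$.

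The vector $r_U$ appears in none of the sampled inputs, and the bit $r_U(v)$ affects none of the revealed labels. Flipping this bit flips the test label. The test label is therefore a fair sign given everything the predictor sees, and any prediction has conditional expected squared error at least 1.

The excess error, averaged over $\theta$, is at least $\epsilon_M-o(1)$. Letting $N\to\infty$ gives $\mathcal E(n,M)\ge\epsilon_M$ for every $n$. ∎

### A.4 Proof of Proposition 6

We have $\mathbb E[\hat R(P)\mid D_1,\dots,D_n]=\frac1n\sum_iR(P,D_i)$. By Jensen's inequality, uniform convergence of $\hat R$ implies
$$\sup_T\mathbb E\sup_{P\in\mathcal F}\Big|\frac1n\sum_iR(P,D_i)-R(P,T)\Big|\to0.\tag{10}$$
Put $k=m+1$, and let $\bar f_P$ be the average of $f_P$ over all orderings of its arguments. The classical polarization identity (see [13] for its use with exchangeable samples) gives
$$\bar f_P(z_1,\dots,z_k)=\sum_{\emptyset\ne I\subseteq[k]}(-1)^{k-|I|}\frac{|I|^k}{k!}\,R\Big(P,\frac1{|I|}\sum_{i\in I}\delta_{z_i}\Big).$$
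For each fixed $I$, the empirical distributions formed from $n$ observed tasks of size $k$ are i.i.d. from some environment. So (10) applies to each of the finitely many terms. The average of $\bar f_P$ over the observed tasks therefore converges uniformly to its mean $R(P,T)$. An approximate minimizer of this average learns $\mathcal F$ at size $m+1$. ∎
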